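\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Proof of the Gradient Bound for\\ Actor-Critic with Potential-Based Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Xiao et al.: at a limit of the actor-critic algorithm with potential-based advice, the policy gradient is at most a constant times the error of the critic.
The original argument relies on two time-scale stochastic approximation and on the convergence of temporal difference learning.
We need neither.
Bessel's inequality and bounded convergence show that the mean update vanishes at the limit, and the Cauchy-Schwarz inequality then gives the bound.
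The proof treats online sampling, continuous actions, and both look-ahead and look-back advice.
It only requires the learning rates to have divergent sums.
Three examples show that the conventions under which we state the theorem cannot be dropped.
\end{abstract}

\section{Introduction}

A reinforcement learning agent can be given prior knowledge through extra rewards.
In \emph{potential-based advice} (PBA), these rewards are differences of a function of states and actions \cite{Wiewiora}.
The authors of \cite{Xiao} combined PBA with an advantage actor-critic in an algorithm called AC-PBA.
Their main result, \cite[Theorem 1]{Xiao}, says that a limit $(\theta^*,\omega^*)$ of the actor and critic parameters satisfies
\begin{align}\label{goal}
\norm{\nabla_\theta J_M(\theta^*)}_2\le C\,\mathcal{E}(\theta^*).
\end{align}
Here $J_M$ is the expected return without advice, and $\mathcal{E}$ is the error of the critic's equilibrium in the problem with advice.

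The proof in \cite{Xiao} freezes the actor and lets the critic converge along an ordinary differential equation (ODE).
It then follows the actor along a second ODE, and compares the equilibrium condition with the policy gradient.
Only this comparison is elementary.
The earlier steps are delegated to the theory of stochastic approximation.

That theory is designed to find out where the iterates go.
In (\ref{goal}) the limit is given, so it is enough to show that the iterates cannot settle at a point where the mean update is nonzero.
This has a direct proof, which is the same for the actor and the critic.
Our contributions are as follows:
\begin{itemize}
\item We show that the mean update vanishes at the limit, by correlating the updates with a single random variable.
No ODE, Poisson equation, Lyapunov function, or martingale convergence theorem is used.
\item We deduce (\ref{goal}), with an explicit constant, from one identity that covers both forms of advice.
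The actor need not be slower than the critic.
\item We make explicit the sampling distribution, the look-back value function, and the notion of limit in (\ref{goal}).
In each case we show that the bound is false under a natural alternative reading.
\end{itemize}

Section \ref{RelWork} discusses earlier work, and Section \ref{Prelim} fixes the setting.
The proof occupies Sections \ref{MeanSection} and \ref{BoundSection}.
Section \ref{Examples} contains the examples, which the proof does not use, and Section \ref{Conclusion} concludes.

\section{Related Work}\label{RelWork}

State potentials were introduced in \cite{Ng} and extended to actions in \cite{Wiewiora}.
The telescoping identities below come from these papers.
The effect of potentials at terminal states was examined in \cite{Grzes}.
The authors of \cite{Hounwanou} noted that a state potential affects an actor-critic only by offsetting its critic.
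AC-PBA was extended to several agents in \cite{XiaoJ}, again with a two time-scale analysis.

The ODE approach to actor-critic methods was developed in \cite{Borkar,KondaT,Bhatnagar}, among others.
The closest antecedents of (\ref{goal}) are \cite{Bhatnagar} and \cite{Yang}, which control the gradient by the error in policy evaluation.
Analyses that do not separate the time scales appear in \cite{DiCastro,Olshevsky,Chen}, and a finite-time analysis with two time scales in \cite{Wu}.
Stability and rates for two time-scale schemes with Markov noise were recently studied in \cite{Mahadevan,Singh}.
These papers control the iterates during training, which is more than (\ref{goal}) asks for.

Several of our ingredients are known.
For a deterministic recursion with non-summable steps, it is folklore that a limit is a zero of a continuous drift; see \cite{Nota} for one use.
Conditioning several steps into the past is a standard way to treat Markov noise \cite{Wu}.
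Deriving asymptotic independence from orthogonality is an idea from the theory of mixing sequences \cite{Renyi}.
Our uniqueness argument for the critic is that of \cite{TVR}, and our last step follows the comparison made in \cite{Xiao}.
What we add is the proof of Proposition \ref{MeanProp}, which replaces all of the convergence theory.
We are not aware of an earlier use of this argument for actor-critic methods.

\section{Preliminaries}\label{Prelim}

\subsection{The Decision Process}

Let $M=(S,A,\mathbb{T},\rho_0,R)$ be a Markov decision process with finite state set $S$, transition kernel $\mathbb{T}$, initial distribution $\rho_0$, and discount factor $\gamma\in(0,1)$.
Actions may be discrete or continuous.
The reward $R(s,a)$ and the potential $\phi(s,a)$ are bounded.
A policy $\pi_\theta(\cdot|s)$ is a positive density on the actions available at $s$.
It is continuously differentiable in $\theta$, which ranges over an open set $\Theta\subseteq\mathbb{R}^d$ containing the iterates.
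Put $\psi:=\nabla_\theta\log\pi_\theta(a|s)$.
We write $V_M$ and $Q_M$ for the value functions of $\pi_\theta$, and $J_M(\theta):=\sum_s\rho_0(s)V_M(s)$.

The assumptions of \cite{Xiao} are:
\begin{itemize}
\item \textbf{A1}: The critic is linear, $V^\omega(s)=\Phi(s)^\top\omega$ with $\omega\in\mathbb{R}^k$, and the feature matrix has rank $k<|S|$.
\item \textbf{A2}: $\norm{\psi}_2\le C_\Theta$ for all $\theta,s,a$.
\item \textbf{A3}: The learning rates $\alpha^\theta_t,\alpha^\omega_t$ are deterministic and positive, have divergent sums, are square summable, and satisfy $\alpha^\theta_t/\alpha^\omega_t\to0$.
\end{itemize}
By \textbf{A2}, for $\tilde\theta$ near $\theta$, both $\pi_{\tilde\theta}$ and $\norm{\nabla\pi_{\tilde\theta}}_2$ are at most a constant times $\pi_\theta$.
By dominated convergence, $\pi_\theta(\cdot|s)$ and $\nabla\pi_\theta(\cdot|s)$ are continuous in $\theta$ as elements of $L^1$, and we may differentiate under integrals over actions.
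In particular, $\psi$ has mean zero at each state.

\subsection{Algorithm AC-PBA}

At step $t$ the parameters are $x_t=(\theta_t,\omega_t)$, with $x_0$ fixed.
The agent is at $z_t=z=(s,b)$, where $s$ is the state and $b$ is the potential of the previous state-action pair.
It draws $a\sim\pi_{\theta_t}(\cdot|s)$, $s'\sim\mathbb{T}(\cdot|s,a)$, and a look-ahead action $a'\sim\pi_{\theta_t}(\cdot|s')$.
Put $z':=(s',\phi(s,a))$.
The temporal difference is
\begin{align*}
\delta:=R(s,a)+F+\gamma V^{\omega_t}(s')-V^{\omega_t}(s).
\end{align*}
The advice $F$ and the actor's signal $u$ are given, for look-ahead and look-back PBA respectively, by
\begin{align*}
F&:=\gamma\phi(s',a')-\phi(s,a), & u&:=\delta+\phi(s,a);\\
F&:=\phi(s,a)-b/\gamma, & u&:=\delta.
\end{align*}
The updates are
\begin{align}\label{update}
\theta_{t+1}=\theta_t+\alpha^\theta_t\,u\,\psi,\qquad
\omega_{t+1}=\omega_t\pm\alpha^\omega_t\,\delta\,\Phi(s).
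\end{align}
The pseudocode of \cite{Xiao} has the minus sign and its ODE has the plus sign.
Either choice is allowed here.

A terminal state is absorbing, has one action, and has zero reward, potential, and features.
We count the visit to it as one step, in which (\ref{update}) changes nothing.
After this step the agent \emph{restarts} from $(s_0,0)$ with $s_0\sim\rho_0$.
After any other step it moves to $z_{t+1}=z'$ with probability $\beta$, and restarts otherwise.
We allow any $\beta\in[\gamma,1]$.
The pseudocode of \cite{Xiao} has $\beta=1$, while $\beta=\gamma$ is the usual way to sample a discounted objective \cite{Konda}.

Let $M'$ be the process with reward $R+F$.
The discounted sum of the advice telescopes, so the value of $\pi_\theta$ in $M'$ is
\begin{align}\label{shaped}
V_{M'}(z)=V_M(s)-
\begin{cases}
\E_{a\sim\pi_\theta}[\phi(s,a)] & \text{(look-ahead)},\\
b/\gamma & \text{(look-back)}.
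\end{cases}
\end{align}
For look-back PBA the value depends on $b$, because the reward does.
This argument is not displayed in \cite{Xiao}.

\subsection{The Sampling Distribution}

Let $K_\theta$ be the transition kernel of $z_t$ when $\theta$ is held fixed.
The analysis in \cite{Xiao} averages over a distribution $\rho^{\pi_\theta}$ induced by the policy.
We give this its usual meaning, that the chain is ergodic: for each $\theta$,
\begin{align}\label{ergodic}
\lim_{m\to\infty}\sup_z\norm{K_\theta^m(z,\cdot)-\rho^{\pi_\theta}}_{TV}=0.
\end{align}
Since $K_\theta(z,\cdot)$ depends only on $s$, this holds whenever the finite chain of states is irreducible and aperiodic, as is assumed in \cite{Bhatnagar}, on which \cite{Xiao} relies.

Write $\E_\theta$ for the expectation over one step from $z\sim\rho^{\pi_\theta}$ under $\pi_\theta$, and $\norm{\cdot}_\theta$ for the associated $L^2$ norm.
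An \emph{equilibrium} $\omega(\theta)$ of the critic is a solution $\omega$ of $\E_\theta[\delta\,\Phi(s)]=0$.
Define
\begin{align*}
\mathcal{E}(\theta)&:=\big\lVert V^{\omega(\theta)}(s)-V_{M'}(z)\big\rVert_\theta,\\
g(\theta)&:=\E_\theta[\psi\,Q_M(s,a)].
\end{align*}
We will see that $\mathcal{E}(\theta)$ is the same for all equilibria.

The proof in \cite{Xiao} takes $g(\theta)$ as its expression for $\nabla_\theta J_M(\theta)$.
For $\beta=\gamma$ this is correct up to normalization, by the policy gradient theorem \cite{Sutton}.
We include the standard verification.

\begin{prop}\label{PGProp}
If $\beta=\gamma$, then (\ref{ergodic}) holds automatically, and $g(\theta)=q\,\nabla_\theta J_M(\theta)$ for some $q=q(\theta)\ge1-\gamma$.
\end{prop}
\begin{proof}
Every step is followed by a restart with probability at least $1-\gamma$.
Hence $K_\theta$ contracts total variation distance by the factor $\gamma$, which gives (\ref{ergodic}).
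Let $q$ be the stationary probability of a restart.
Differentiating the Bellman equation gives the first identity below.
Stationarity gives the second, since $\nabla V_M=0$ at terminal states:
\begin{align*}
\E_\theta[\nabla V_M(s)]&=\gamma\E_\theta[\nabla V_M(s')]+g(\theta),\\
\E_\theta[\nabla V_M(s)]&=\gamma\E_\theta[\nabla V_M(s')]+q\,\nabla J_M(\theta).
\end{align*}
Subtracting proves the claim.
\end{proof}

\section{The Mean Update at a Limit}\label{MeanSection}

In this section, we show that both updates in (\ref{update}) have mean zero at a limit.
The limit is random and depends on the whole future of the run.
The point of the proof is that bounded martingale differences are asymptotically uncorrelated with \emph{every} fixed square integrable random variable, including functions of that limit.

Call a function $f(x,z)$ \emph{regular} if it is bounded when $x$ is bounded, and is continuous in $x$ uniformly over $z$.
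The $L^1$ continuity of $\pi_\theta$ and $\nabla\pi_\theta$ has two consequences.
First, the means of $u\psi$ and $\delta\Phi(s)$ given $(x,z)$ are regular.
Second, if $f$ is regular, then so is
\begin{align*}
(Kf)(x,z):=\int f(x,\tilde z)\,K_\theta(z,\mathrm{d}\tilde z),\qquad x=(\theta,\omega).
\end{align*}
Indeed, each of these is an integral over $a$, against $\pi_\theta$ or $\nabla\pi_\theta$, of a function that is bounded when $x$ is bounded and continuous in $x$ uniformly over $(z,a)$.

\begin{prop}\label{MeanProp}
Assume a linear critic, \textbf{A2}, (\ref{ergodic}), and $\sum_t\alpha_t^\theta=\sum_t\alpha_t^\omega=\infty$.
Almost surely, if $x_t$ converges to $x^*=(\theta^*,\omega^*)\in\Theta\times\mathbb{R}^k$, then at $x^*$
\begin{align}\label{zero}
\E_{\theta^*}[u\,\psi]=0,\qquad \E_{\theta^*}[\delta\,\Phi(s)]=0.
\end{align}
\end{prop}
\begin{proof}
Write one coordinate of (\ref{update}) as $y_{t+1}=y_t+\alpha_tX_t$.
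Let $\mathcal{F}_t$ be the history up to $(x_t,z_t)$.
Then $\E[X_t|\mathcal{F}_t]=f(x_t,z_t)$ with $f$ regular.
Put $h(x):=\int f(x,z)\rho^{\pi_\theta}(\mathrm{d}z)$.
Fix an integer $N$, let $G$ be the event that $x_t$ converges in $\Theta\times\mathbb{R}^k$ and $\sup_t\norm{x_t}_2\le N$, and define the bounded random variable
\begin{align*}
Y:=h(x^*)\text{ on }G,\qquad Y:=0\text{ off }G.
\end{align*}
Since $N$ is arbitrary, it suffices to show that $\E[Y^2]=0$.

Write $U_t\approx U'_t$ if $\E[Y(U_t-U'_t)]\to0$ as $t\to\infty$.
We use two rules.

\emph{i) If $U_t$ is $\mathcal{F}_{t+1}$-measurable and is bounded on $\{\norm{x_t}_2\le N\}$, uniformly in $t$, then $U_t\approx\E[U_t|\mathcal{F}_t]$.}
Indeed, the martingale differences
\begin{align*}
\xi_t:=\mathbf{1}_{\{\norm{x_t}_2\le N\}}\big(U_t-\E[U_t|\mathcal{F}_t]\big)
\end{align*}
are orthogonal and uniformly bounded.
Bessel's inequality gives $\sum_t(\E[Y\xi_t])^2<\infty$, and the indicator equals $1$ on $G$.

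\emph{ii) In the first argument of a regular function, $x_t$, $x_{t+1}$ and $x^*$ are interchangeable up to $\approx$.}
This is bounded convergence on $G$.

For any regular $v$, rule \emph{ii)} followed by rule \emph{i)} gives
\begin{align*}
v(x_{t+1},z_{t+1})\approx v(x_t,z_{t+1})\approx (Kv)(x_t,z_t).
\end{align*}
Fix $m$ and apply this to $v=f,Kf,\dots,K^{m-1}f$.
Together with the two rules, this yields
\begin{align*}
X_{t+m}&\approx f(x_{t+m},z_{t+m})\\
&\approx(K^mf)(x_t,z_t)\approx(K^mf)(x^*,z_t).
\end{align*}
Therefore
\begin{align*}
&\limsup_{t\to\infty}\big|\E[YX_t]-\E[Y^2]\big|\\
&\qquad\le\E\Big[|Y|\sup_z\big|(K^mf)(x^*,z)-h(x^*)\big|\Big].
\end{align*}
As $m\to\infty$, the right side tends to $0$ by (\ref{ergodic}) and bounded convergence.
Thus $\E[YX_t]\to\E[Y^2]$.
But for every $n$,
\begin{align*}
\sum_{t<n}\alpha_t\,\E[YX_t]=\E[Y(y_n-y_0)]\le2N\,\E|Y|.
\end{align*}
Since $\sum_t\alpha_t=\infty$, the limit $\E[Y^2]$ cannot be positive.
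\end{proof}

\section{The Gradient Bound for AC-PBA}\label{BoundSection}

We can now prove the main result.
Its hypotheses on the critic and the learning rates are weaker than \textbf{A1} and \textbf{A3}.
For $\beta=1$, Equation (\ref{main1}) is the inequality derived in \cite{Xiao}, with the same constant $\gamma C_\Theta$.

\begin{thm}\label{MainThm}
Run AC-PBA with either form of advice, under the assumptions of Proposition \ref{MeanProp}.
Almost surely, if $(\theta_t,\omega_t)$ converges to $(\theta^*,\omega^*)\in\Theta\times\mathbb{R}^k$, then
\begin{align}\label{main1}
\norm{g(\theta^*)}_2\le\frac{\gamma}{\sqrt\beta}\,C_\Theta\,\mathcal{E}(\theta^*).
\end{align}
In particular, for $\beta=\gamma$, with no ergodicity assumption,
\begin{align}\label{main2}
\norm{\nabla_\theta J_M(\theta^*)}_2\le\frac{\sqrt\gamma}{1-\gamma}\,C_\Theta\,\mathcal{E}(\theta^*).
\end{align}
\end{thm}
\begin{proof}
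Let $(\theta,\omega):=(\theta^*,\omega^*)$, so that (\ref{zero}) holds.
Suppose that $v(s,0)=0$ for all terminal $s$.
Then $v(z')=0$ if $s$ is terminal, and otherwise the chain moves to $z'$ with probability $\beta$.
So stationarity gives
\begin{align}\label{shift}
\beta\norm{v(z')}_\theta^2\le\norm{v(z)}_\theta^2.
\end{align}

\emph{The critic.}
By (\ref{zero}), $\omega$ is an equilibrium.
Let $\tilde\omega$ be any equilibrium, and put $W:=V^\omega-V^{\tilde\omega}$.
Subtract the two equilibrium equations and take the inner product with $\omega-\tilde\omega$.
With (\ref{shift}), this gives
\begin{align*}
\norm{W(s)}_\theta^2=\gamma\E_\theta[W(s)W(s')]\le\frac{\gamma}{\sqrt\beta}\norm{W(s)}_\theta^2.
\end{align*}
As $\gamma<\sqrt\beta$, we get $\norm{W(s)}_\theta=0$.
Hence $\mathcal{E}(\theta)=\norm{D(z)}_\theta$, where $D(z):=V^\omega(s)-V_{M'}(z)$.

\emph{The actor.}
Substitute $V^\omega(s')=V_{M'}(z')+D(z')$ into $u$ and apply (\ref{shaped}).
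For both forms of advice,
\begin{align*}
\E[u\,|\,z,a,s']=R(s,a)+\gamma V_M(s')+\gamma D(z')-B(z).
\end{align*}
Here $B(z)=V^\omega(s)$ for look-ahead PBA, and $B(z)=V^\omega(s)+b/\gamma$ for look-back PBA.
Multiply by $\psi$ and take expectations.
The term $B(z)$ drops out, because $\psi$ has mean zero given $z$.
By (\ref{zero}),
\begin{align*}
0=\E_\theta[u\,\psi]=g(\theta)+\gamma\E_\theta[\psi\,D(z')].
\end{align*}
Thus $\norm{g(\theta)}_2\le\gamma C_\Theta\norm{D(z')}_\theta$, by \textbf{A2} and the Cauchy-Schwarz inequality.
Applying (\ref{shift}) to $D$ gives (\ref{main1}), and Proposition \ref{PGProp} gives (\ref{main2}).
\end{proof}

\begin{rem}
The limit in \cite{Xiao} is indexed by episodes rather than steps.
Under \textbf{A3} this makes no difference, provided that episodes end, that is, $\beta<1$ or a terminal state is reachable from every state.
To see this, put $\alpha_t:=\alpha^\theta_t+\alpha^\omega_t$ and fix a closed ball $\mathcal{B}\subset\Theta\times\mathbb{R}^k$.
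While $x_t$ stays in $\mathcal{B}$, the nonzero transition probabilities between states are bounded below.
So the event $I_{t,j}$ that steps $t,\dots,t+j$ lie in one episode, with iterates in $\mathcal{B}$, has probability at most $c\lambda^j$ for some $c$ and $\lambda<1$.
Hence
\begin{align*}
\E\sum_{t,j\ge0}\alpha_t\alpha_{t+j}\mathbf{1}_{I_{t,j}}\le\frac{c}{1-\lambda}\sum_t\alpha_t^2<\infty.
\end{align*}
The sum of the $\alpha_t$ from the start of an episode until it ends or leaves $\mathcal{B}$ is therefore almost surely square summable over episodes, and so tends to $0$.
The update directions are bounded on $\mathcal{B}$.
Thus convergence along episodes to an interior point of $\mathcal{B}$ implies convergence along steps, and countably many balls cover all limits.
\end{rem}

\section{Examples}\label{Examples}

The following examples satisfy \textbf{A1}--\textbf{A3} and (\ref{ergodic}), with $\alpha^\theta_t=(t+1)^{-1}$ and $\alpha^\omega_t=(t+1)^{-2/3}$.
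Each shows that a variant of Theorem \ref{MainThm} fails for every constant $C$.

\subsection{The Look-back Value Must Depend on $b$}

Take $\beta=\gamma$ and one nonterminal state, with feature $1$, at which the agent starts.
Both actions $a=\pm1$ lead to a terminal state.
Let $\pi_\theta(a)\propto e^{\theta a}$, $R=a$, $\phi=-a$, and $\theta_0=\omega_0=0$.
With look-back PBA every update is zero, so the limit is $(0,0)$.
Since $J_M(\theta)=\tanh\theta$, the gradient there is $1$.
But if $V_{M'}$ is averaged over $b$ to make it a function of $s$ alone, it is zero at both states, and so is the error of the critic.

\subsection{The True Gradient Needs Discounted Sampling}

It is known that $g$ need not be proportional to $\nabla J_M$ when $\beta=1$ \cite{Thomas,Nota}.
We adapt the two-stage examples of \cite{Nota} so that this happens at a finite limit with an exact critic.

Take states $1,2,3$ and a terminal state, with $\rho_0$ uniform on $\{1,3\}$ and $\phi=0$.
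At state $i\in\{1,2\}$ the agent chooses a reward $\pm1$ with mean $m_i(\theta)\in[-\frac12,\frac12]$.
At state $1$ it also chooses, independently and with probability $p(\theta)\in[\frac14,\frac34]$, to move to state $2$.
All other moves lead to the terminal state, and state $3$ has one action and no reward.
The only feature is the indicator of state $3$, and $\omega_0=0$.
Then $\omega_t=\omega(\theta)=0$, and
\begin{align*}
J_M=\tfrac12(m_1+\gamma pm_2),\qquad \mathcal{E}=0\text{ if }m_1=m_2=0.
\end{align*}

Let $\vartheta_n$ and $\eta_n$ be the actor's parameter and learning rate at the start of episode $n\ge0$, and let $\E_n$ be the conditional expectation at that time.
Episodes have at most three steps, so $(3n+1)^{-1}\le\eta_n\le(n+1)^{-1}$.
If $m_1,m_2,p$ have bounded first and second derivatives, then $\vartheta_{n+1}-\vartheta_n=O(\eta_n)$ and
\begin{align}\label{drift}
\E_n[\vartheta_{n+1}-\vartheta_n]=\eta_nH(\vartheta_n)+O(\eta_n^2),
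\end{align}
where $H:=\frac12(\nabla m_1+\beta p\nabla m_2)$.

Now let $\beta=1$, $\theta\in\mathbb{R}$, $w:=\tanh\theta$, and
\begin{align*}
p=\tfrac12,\qquad m_1=\tfrac14(w-w^2),\qquad m_2=-\tfrac12w.
\end{align*}
Episodes of lengths two and three both occur, so (\ref{ergodic}) holds.
Here $H=-\frac14w(1-w^2)$.
With $L(\theta):=\sqrt{1+\theta^2}$ and $c$ large, Equation (\ref{drift}) shows that
\begin{align*}
L(\vartheta_n)+\sum_{j<n}\eta_j|L'(\vartheta_j)H(\vartheta_j)|+c\sum_{j>n}j^{-2}
\end{align*}
is a nonnegative supermartingale.
So, almost surely, the first sum stays bounded and $|\vartheta_n|$ converges.
Since $\sum_j\eta_j=\infty$, this forces $\theta_t\to0$.
Yet $\mathcal{E}(0)=0$ and $J_M'(0)=(1-\gamma)/8$.
Thus $g$ cannot be replaced by $\nabla J_M$ in (\ref{main1}) when $\beta=1$.

\subsection{Accumulation Points Do Not Suffice}

The theorem of \cite{Xiao} defines its `limit point' as a limit, and we have kept this definition.
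To see why it matters, use the same process with $\beta=\gamma$, $\theta\in\mathbb{R}^2$, and $\norm{\theta_0}_2=1$.
Let $\chi$ be the polar angle of $\theta$.
For $\norm{\theta}_2\ge1$ put
\begin{gather*}
p=\tfrac12+\tfrac14\cos\chi,\qquad m_2=\tfrac12\sin\chi,\\
m_1=-\gamma\big(\tfrac14\sin\chi+\tfrac1{32}\sin2\chi\big),
\end{gather*}
and extend these smoothly to the disc, within their allowed ranges.
Then $H=\frac{\gamma}{32}\nabla\chi$ for $\norm{\theta}_2\ge1$.

Every update is orthogonal to $\theta_t$, so $\norm{\theta_t}_2^2$ increases by $O((t+1)^{-2})$ at step $t$.
Hence $\norm{\theta_t}_2$ has a finite limit $r\ge1$.
By (\ref{drift}), episode $n$ advances the angle by $\frac{\gamma}{32}\eta_n\norm{\vartheta_n}_2^{-2}$, plus a martingale difference of size $O(\eta_n)$, plus $O(\eta_n^2)$.
The last two terms have almost surely convergent sums.
So the angle tends to infinity with vanishing increments, and $(r,0)$ is an accumulation point of $\theta_t$.
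There $m_1=m_2=0$, so $\mathcal{E}=0$, while $\nabla J_M=H\neq0$.
In particular, \textbf{A1}--\textbf{A3} do not imply that AC-PBA converges, even when its iterates are bounded.

\section{Conclusion}\label{Conclusion}

The gradient bound for AC-PBA follows from two facts: the mean update vanishes at a limit, and the advice cancels from the actor's mean update up to the error of the critic.
We proved the first with Bessel's inequality and the second by substitution.
As in \cite{Xiao}, the bound is a statement about limits.
The last example shows that a guarantee that a limit exists needs further assumptions.

\end{document}
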